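# THE LIMITS OF BOUNDING THE EFFICIENCY OF ROAD PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how well the efficiency loss of inexact marginal-cost pricing can be bounded when the network and the demand are fully known. We consider directed networks with many origin-destination pairs and BPR-type costs of a common degree. For fixed demand and tolls within a given factor of the congestion externality, we find the exact network-independent bound. We then prove that it is NP-hard to tell a network whose maximum loss is almost zero from one whose maximum loss almost equals that bound. For every bounded range of nonnegative toll multiples that contains the exact toll, we characterize the threshold at which telling a large loss from an almost zero one becomes easy. The same is done for elastic demand with capped demands and non-increasing benefit functions.

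Keywords: congestion pricing, inefficiency, traffic equilibria, hardness of approximation

## 1. INTRODUCTION

A toll equal to the congestion externality on every link makes the User Equilibrium (UE) a System Optimum (SO) (Pigou, 1920; Beckmann et al., 1956). Actual tolls are estimated and rounded, so some links are undercharged and others overcharged. An authority that can control its tolls only within a tolerance needs to know how much efficiency is at risk.

Yang, Xu and Heydecker (2010) bounded this loss for fixed and elastic demand. With Bureau of Public Roads (BPR) cost functions, their fixed-demand bound depends only on the degree of the costs and on the smallest and largest ratios of toll to externality. A ratio common to all links has also been examined by Chen and Kempe (2008), Meir and Parkes (2018) and Sharon et al. (2019). Paul et al. (2026) bound the loss through the distance of the tolls from the first-best ones.

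The bound of Yang et al. (2010) ignores the network, and so it can be large where toll errors do no harm. A tight example does not settle how far it can be improved, since an analyst could still hope for a much better bound on any other network. This leads to our question: *given the network and the demand, how good a bound on the maximum loss over all tolls within the tolerance can be computed?*

The closest results known to us concern other problems. Kleer and Schäfer (2016) showed that it is NP-hard to find an exactly worst set of link cost deviations within link-specific limits. That result leaves room for accurate approximate bounds. Roughgarden (2006) showed that, with linear costs, the price of anarchy is the best approximation factor for choosing links to close. There the links can be removed, whereas here their costs can only be perturbed.

Our answer is exact, for directed networks with many Origin-Destination (OD) pairs and BPR-type costs of a common degree, zero coefficients included. With fixed demand and tolls accurate within a factor $h$, the bound of Yang et al. (2010) can be lowered to a closed-form constant, about half of it when $h$ is near one. Unless P = NP, every valid polynomial-time bound comes arbitrarily close to this constant, or exceeds it, on some networks whose true maximum loss is arbitrarily small. For other tolerance ranges, and for capped elastic demand, the network can help. We show that solving the SO and two equilibria then reaches the best possible threshold.

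Section 2 derives the upper bounds for fixed demand. Section 3 proves the matching lower bound, which is the main result. Section 4 treats elastic demand, and Section 5 concludes.

## 2. EFFICIENCY BOUNDS WITH FIXED DEMAND

### 2.1 Inexact Tolls and Inefficiency Measure

A network consists of a directed graph with link set $A$, OD demands, and link travel times

$$t_a(v_a)=t_a^0+\alpha_a v_a^p,\qquad t_a^0\ge0,\quad \alpha_a\ge0,$$

where $p$ is a fixed positive integer. Users may take any simple path. Let $\Omega$ be the set of feasible link flows, and write $\|v\|=(\sum_a\alpha_a|v_a|^{p+1})^{1/(p+1)}$. The total travel time is $T(v)=t^0\cdot v+\|v\|^{p+1}$. It is minimized by $v^{so}$, and we assume $T(v^{so})>0$.

Fix rational numbers $0\le\kappa_1\le1\le\kappa_2$ with $\kappa_1<\kappa_2$. A toll vector $u$ is *admissible* if, at its UE flow $v$,

$$\kappa_1 v_at_a'(v_a)\le u_a\le\kappa_2 v_at_a'(v_a),\qquad a\in A.$$

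The maximum relative efficiency loss of the network is

$$\phi_{fd}=\sup_{u\text{ admissible}}\frac{T(v)-T(v^{so})}{T(v^{so})}.$$

Put $m=1+p\kappa_1$ and $M=1+p\kappa_2$. An admissible toll has the form $u_a=(\sigma_a-1)\alpha_av_a^p$ with $\sigma_a\in[m,M]$. Hence the UE flows of admissible tolls are exactly the minimizers over $\Omega$ of

$$\Phi_\sigma(v)=t^0\cdot v+\frac1{p+1}\sum_a\sigma_a\alpha_av_a^{p+1},\qquad \sigma\in[m,M]^A.$$

We call such a minimizer a *$\sigma$-equilibrium*. It satisfies

$$t^0\cdot(v-x)+\sum_a\sigma_a\alpha_av_a^p(v_a-x_a)\le0,\qquad x\in\Omega. \tag{1}$$

The choice $\sigma\equiv p+1$ gives the SO. We call $\sigma\equiv m$ and $\sigma\equiv M$ the two *uniform schemes*.

Two elementary facts will be used. First, for scalars $v,x\ge0$, the quantity $D(v,x)=\int_x^v(s^p-x^p)\,ds$ satisfies

$$\frac{|v-x|^{p+1}}{p+1}\le D(v,x)\le(v+x)^p|v-x|. \tag{2}$$

Second, by Hölder's inequality, $\sum_a\sigma_a\alpha_ax_a^pv_a$ is uniformly continuous in $(x,v)$ on sets bounded in $\|\cdot\|$, with a modulus independent of the network.

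### 2.2 Bound Independent of the Network

We use the smoothness argument for modified costs (Bonifaci et al., 2011; Meir and Parkes, 2018), with a multiplier that balances the two kinds of error. For $y>1$ and $v,x\ge0$, maximization over $v$ gives

$$v^{p+1}-y\,v^p(v-x)\le\Gamma(y)\,x^{p+1},\qquad \Gamma(y)=\frac{y\,\zeta(y)^p}{p+1},\quad \zeta(y)=\frac{py}{(p+1)(y-1)}, \tag{3}$$

with equality at $v=\zeta(y)x$. Set

$$r=(M/m)^{1/p},\qquad \nu=(1+r+\dots+r^p)/M.$$

Then $\nu m=1+r^{-1}+\dots+r^{-p}$ and $\nu M-1=r^{p+1}(\nu m-1)$. It follows that $z_1=\zeta(\nu m)$ and $z_2=\zeta(\nu M)$ satisfy $z_2<1<z_1=rz_2$. It also follows that $\Gamma(\nu m)=\Gamma(\nu M)=K$, where

$$K=\frac{p^p\,(r^{p+1}-1)^{p+1}}{(p+1)^{p+1}\,r^p\,(r-1)\,(r^p-1)^p}. \tag{4}$$

The number $K^{1/p}$ is a generalized Kantorovich constant (Furuta et al., 2005).

The left side of (3) is affine in $y$, so it is at most $Kx^{p+1}$ for all $y\in[\nu m,\nu M]$. Apply this with $y=\nu\sigma_a$, sum with weights $\alpha_a$, and use (1). Every $\sigma$-equilibrium $v$ then satisfies

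$$\nu\,t^0\cdot v+\|v\|^{p+1}\le\nu\,t^0\cdot x+K\|x\|^{p+1},\qquad x\in\Omega. \tag{5}$$

**Theorem 1** Let $\kappa_1=1/h$ and $\kappa_2=h$, where $h>1$. Then $\phi_{fd}\le K-1$ on every network, and equality holds on a network of two parallel links.

**Proof:** By (5), the bound follows once we show $1\le\nu\le K$. The Cauchy–Schwarz inequality gives
$$(\nu m-1)(\nu M-1)\ge p^2=(m-1)(M-1),$$
so $\nu\ge1$. Writing $r=e^{2s}$, we have

$$\sqrt{z_1z_2}=\frac{p\sinh((p+1)s)}{(p+1)\sinh(ps)}\ge1.$$

Also $mM=(1+p/h)(1+ph)\ge(p+1)^2$. Hence $(K/\nu)^2=mM(z_1z_2)^p/(p+1)^2\ge1$.

For equality, take positive $\beta_1,\beta_2$ with $\beta_1+\beta_2=\beta_1z_1+\beta_2z_2=1$. Send unit demand over two parallel links with times $(v_i/\beta_i)^p$. The SO is $(\beta_1,\beta_2)$ and has $T=1$. Since $mz_1^p=Mz_2^p$, the flow $(\beta_1z_1,\beta_2z_2)$ is an equilibrium for $\sigma=(m,M)$. It gives equality in (1) and (3), so it has $T=K$. ■

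The two-link example works for every range $[\kappa_1,\kappa_2]$. By strict convexity, it also shows that $K>1$.

**Example 1** Table 1 compares $K-1$ with the loss bound $(1+\gamma_2)/(1-\gamma_1)-1$ from Theorem 2 and equations (35) and (39) of Yang et al. (2010). As $h\to1$, Taylor expansion gives $K-1\sim p(\ln h)^2/(2p+2)$, and their bound is asymptotically twice this.

*Table 1. Bounds on the relative loss for tolls accurate within a factor $h$*

| $p$ | $h$ | Yang et al. (2010) | $K-1$ |
|---|---|---|---|
| 1 | 2 | 0.200 | 0.125 |
| 4 | 1.25 | 0.037 | 0.020 |
| 4 | 2 | 0.330 | 0.203 |
| 4 | 4 | 1.439 | 0.940 |

### 2.3 Bound from the Two Uniform Schemes

Return to a general range, and suppose that neither uniform scheme causes any loss. The SO flow then satisfies two further variational inequalities. We record all the inequalities without reference to a network.

A *profile* consists of numbers $\tau_0,\tau_1\ge0$ and finitely many nonnegative triples $(\alpha_i,x_i,v_i)$. It represents two flows $x$ and $v$ with total free-flow times $\tau_0$ and $\tau_1$. Let $\sigma_i=m$ if $v_i\ge x_i$ and $\sigma_i=M$ otherwise. Define

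$$Q=\sum_i\alpha_ix_i^{p+1},\qquad T_0=\tau_0+Q,\qquad T_1=\tau_1+\sum_i\alpha_iv_i^{p+1},$$

$$I=\tau_1-\tau_0+\sum_i\sigma_i\alpha_iv_i^p(v_i-x_i),\qquad J_\lambda=\tau_1-\tau_0+\lambda\sum_i\alpha_ix_i^p(v_i-x_i).$$

A profile is *feasible* if $Q>0$, $I\le0$, $J_m\ge0$ and $J_M\ge0$. The threshold for fixed demand is

$$\theta_{fd}=\sup_{\text{feasible profiles}}\frac{T_1-T_0}{T_0}. \tag{6}$$

It depends only on $p$, $\kappa_1$ and $\kappa_2$. The two-link example has $I=J_m=J_M=0$, so $\theta_{fd}\ge K-1>0$. The derivation of (5) uses only $I\le0$. Therefore $\theta_{fd}$ is finite, and

$$\theta_{fd}=K-1\quad\text{when }[\kappa_1,\kappa_2]=[1/h,h]. \tag{7}$$

Profiles can be scaled, by scaling the $\tau$'s and $\alpha$'s. They can be added, by adding the $\tau$'s and joining the lists. The quantities $Q,T_0,T_1,I,J_\lambda$ are linear under these operations and continuous in the data.

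There is also a *strict* profile, one with $I<0<\min(J_m,J_M)$. Take the triples $(1,1,1+s)$ and $(1,1,1-s)$, where $s>0$ is small enough that $m(1+s)^p<M(1-s)^p$. Then take $\tau_0=0$ and a small $\tau_1>0$.

**Theorem 2** For every $\varepsilon>0$ there is an $\eta>0$, depending only on $\varepsilon,p,\kappa_1,\kappa_2$, with the following property. If both uniform schemes have relative loss at most $\eta$ on a network, then $\phi_{fd}\le\theta_{fd}+\varepsilon$.

**Proof:** Let $x=v^{so}$, scale the costs so that $T(x)=1$, and let $v$ be any $\sigma$-equilibrium. By (5), $\|v\|$ is bounded by a constant. Form the profile with triples $(\alpha_a,x_a,v_a)$, $\tau_0=t^0\cdot x$ and $\tau_1=t^0\cdot v$. Its $\sigma_i$ minimize each term of $I$ over $[m,M]$, so (1) gives $I\le0$.

Let $x^\lambda$ be an equilibrium for $\sigma\equiv\lambda\in\{m,M\}$. Optimality of $x$ and (2) give

$$\eta\ge T(x^\lambda)-T(x)\ge(p+1)\sum_a\alpha_aD(x_a^\lambda,x_a)\ge\|x^\lambda-x\|^{p+1}.$$

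Thus $\|x^\lambda-x\|=o(1)$ as $\eta\to0$, uniformly over networks. Since $T(x^\lambda)=T(x)+o(1)$, we also have $t^0\cdot x^\lambda=\tau_0+o(1)$. Inequality (1) for $x^\lambda$, tested against $v$, now gives $J_\lambda\ge-o(1)$. Adding a positive $o(1)$ multiple of a fixed strict profile makes the profile feasible. Hence $T(v)-1\le\theta_{fd}+o(1)$. ■

The test in Theorem 2 requires approximate solutions of three convex programs. Networks with $\phi_{fd}\le\eta/2$ can therefore be told from those with $\phi_{fd}>\theta_{fd}+\varepsilon$ in polynomial time.

**Example 2** Let $p=1$ and $[\kappa_1,\kappa_2]=[0,1]$, so that no link is overcharged. The network-independent loss bound is the classical $1/3$, but $\theta_{fd}=1/7$. To see this, we combine the variational inequalities with multipliers, as Cheng and Jiang (2026) do for approximate equilibria. Every profile satisfies

$$7T_1-8T_0=16I-8J_1-\tau_1-\sum_{\sigma_i=1}\alpha_i(3v_i-4x_i)^2-\sum_{\sigma_i=2}\alpha_i(5v_i-4x_i)^2,$$

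so feasibility implies $T_1\le8T_0/7$. The triples $(3,3,4)$ and $(1,5,4)$, with $\tau_0=4$ and $\tau_1=0$, form a feasible profile with $T_1=64$ and $T_0=56$.

## 3. LIMIT OF EFFICIENCY BOUNDING WITH FIXED DEMAND

We now show that no efficient method reaches a lower threshold than Theorem 2 does.

**Theorem 3** Fix $p,\kappa_1,\kappa_2$ as in Section 2.1, and let $0<\varepsilon<\theta_{fd}/2$. It is NP-hard to distinguish networks with $\phi_{fd}\le\varepsilon$ from networks with $\phi_{fd}\ge\theta_{fd}-\varepsilon$.

Combining this with (7) gives the following.

**Corollary 1** Let tolls be accurate within a rational factor $h>1$, and suppose P ≠ NP. Take any polynomial-time algorithm that always returns an upper bound on $\phi_{fd}$. For every $\varepsilon>0$, it returns at least $K-1-\varepsilon$ on some network with $\phi_{fd}\le\varepsilon$.

The proof turns an arbitrary feasible profile into hard networks, in the way that Raghavendra (2008) turns gaps of a relaxation into hard instances. Each OD pair receives one regular route and several alternatives. The routes are long, and toll errors normally average out along them. A pattern of errors that encodes a solution of a constraint system, however, makes one alternative attractive to almost every user.

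### 3.1 Preliminary Lemmas

The first lemma puts a profile into a convenient form. We write $\langle\cdot\rangle$ for the average over $g\in\mathbb Z_q$.

**Lemma 1** Take a feasible profile with $Q=1$, and let $\varepsilon>0$. There are a prime $q$, new rational numbers $\tau_0,\tau_1\ge0$, positive rationals $z(g)$ and numbers $\sigma(g)\in\{m,M\}$, for $g\in\mathbb Z_q$, such that with $c(g)=\sigma(g)z(g)^p$:

(a) $\tau_1+\langle zc\rangle\le\tau_0+\langle c\rangle\le\tau_0+M$;

(b) $\tau_1+\lambda\langle z\rangle\ge\tau_0+\lambda$ for all $\lambda\in[m,M]$;

(c) $\langle z(g)c(g+s)\rangle\ge\langle zc\rangle$ for all $s\in\mathbb Z_q$;

(d) $\tau_0+1$ and $\tau_1+\langle z^{p+1}\rangle$ are within $\varepsilon$ of the original $T_0$ and $T_1$, respectively.

**Proof:** Add a small multiple of a strict profile, perturb all data to positive rationals, and rescale to $Q=1$. The profile is now strict, and $T_0,T_1$ have moved arbitrarily little. Let $Z$ equal $v_i/x_i$ with probability $\alpha_ix_i^{p+1}$. Put $c=mZ^p$ if $Z\ge1$ and $c=MZ^p$ otherwise. Strictness reads

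$$\mathbb E[c(Z-1)]<\tau_0-\tau_1<\lambda\,\mathbb E[Z-1],\qquad\lambda\in[m,M]. \tag{8}$$

We always have $(c-M)(Z-r)\ge0$. Hence $(r-1)\mathbb E[c-M]\le\mathbb E[(c-M)(Z-1)]<0$, and so $\mathbb Ec<M$.

If $\mathbb EZ\ge1$, then $\mathbb Ec\ge m$ by Jensen's inequality, and we use (8) with $\lambda=m$. If $\mathbb EZ<1$, we use it with $\lambda=M$. In both cases $\mathbb E[c(Z-1)]<\mathbb Ec\;\mathbb E[Z-1]$, that is, $\mathbb E[Zc]<\mathbb EZ\,\mathbb Ec$.

Now draw the $z(g)$ independently from the law of $Z$, with the corresponding $\sigma(g)$. For $s\ne0$, the average $\langle z(g)c(g+s)\rangle$ has mean $\mathbb EZ\,\mathbb Ec$. Each average in (a)–(d) changes by $O(1/q)$ when one draw changes. By the bounded-differences inequality and a union bound, all these averages are close to their means with positive probability when $q$ is large. The strict inequalities above then give (a)–(c), and (d) holds too. ■

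The second lemma locates an equilibrium from approximate information. Given $\sigma$ and a nonnegative *target* $\bar v$, which need not be feasible, define the link *prices* $P_a=t_a^0+\sigma_a\alpha_a\bar v_a^p$. The *gap* of $x\in\Omega$ is $G(x)=P\cdot x-\min_{x'\in\Omega}P\cdot x'$.

**Lemma 2** Suppose that $\|\bar v\|\le B$, and that $x\in\Omega$ has $\|x-\bar v\|\le\delta$ and $G(x)\le\delta$. Then every $\sigma$-equilibrium $v$ has $T(v)=T(x)+o(1)$ as $\delta\to0$, at a rate depending only on $p,M,B$.

**Proof:** On $\Omega$ we have

$$\Phi_\sigma(x')=\text{constant}+G(x')+\sum_a\sigma_a\alpha_aD(x'_a,\bar v_a).$$

The last two terms are nonnegative. They are $o(1)$ at $x$ by (2), and hence also at the minimizer $v$. Thus $\|v-x\|=o(1)$ and $P\cdot(v-x)=G(v)-G(x)=o(1)$. By Hölder's inequality, $t^0\cdot(v-x)=o(1)$, and the claim follows. ■

In a graph, users can change routes at any shared link. The third lemma replaces a shared resource by many copies so that such changes become unattractive. It combines expander replacement (Papadimitriou and Yannakakis, 1991) with the passage to high-girth instances (Feder and Vardi, 1998; Kun, 2013). Andrews and Zhang (2006) used girth to exclude unintended paths in routing problems.

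The *incidence multigraph* of a list of tuples joins each tuple to each of its entries, with one edge per position.

**Lemma 3** Fix integers $R,L\ge2$ and $\eta>0$. Let $E$ be a list of $R$-tuples whose entries form the set $V$. In polynomial time one can construct a set $V'$, a map $\pi:V'\to V$ and a list $E'$ of $R$-tuples over $V'$. The list $E'$ consists of equally many *children* of each *parent* in $E$, and $\pi$ maps each child to its parent entry by entry. Moreover:

(i) All elements of $V'$ occur equally often in $E'$.

(ii) For every $S\subseteq V'$, the following two experiments have total variation distance at most $\eta$. In the first, draw a uniform child, and record its parent and the positions of its entries in $S$. In the second, draw a uniform parent, replace each entry $w$ by an independent uniform element of $\pi^{-1}(w)$, and record the same information.

(iii) After a specified fraction at most $\eta$ of the children is discarded, the incidence multigraph has no cycle of length at most $2L$.

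**Proof:** *Bounded degree.* Let $V_1$ be the set of all occurrences of entries in $E$. On the occurrences of each $w\in V$, build a $d_0$-regular multigraph whose averaging operator $H_w$ has norm at most $\eta/(2R)$ on functions of mean zero. Such graphs can be built in polynomial time for every size, with $d_0$ constant, by adding loops to standard expanders and taking powers (see Dinur, 2007, Section 2).

Replace each tuple by $d_0^R$ tuples over $V_1$, one for each choice of a neighbour of each of its occurrences. Every element of $V_1$ now occurs $d_0^R$ times. Colour the new tuples greedily with $\chi=Rd_0^R$ colours, so that distinct tuples sharing an element have different colours.

*A gadget of constant size.* Put $\eta'=2^{-R-1}\eta$ and $\Delta=\lceil8R^2/\eta'^2\rceil$. Draw independent uniform permutations $\psi_{\gamma ij}$ of $[n]=\{1,\dots,n\}$, for $\gamma\in[\chi]$, $i\in[\Delta]$ and $j\in[R]$. Let $\mathcal H$ be the bipartite multigraph that joins each triple $(\gamma,i,x)$, $x\in[n]$, to the $R$ points $\psi_{\gamma ij}(x)$. Two properties hold with probability tending to one as $n\to\infty$.

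First, for every $\gamma$ and all $S_1,\dots,S_R\subseteq[n]$, the fraction of pairs $(i,x)$ with $\psi_{\gamma ij}(x)\in S_j$ for all $j$ is within $\eta'$ of its mean $\prod_j(|S_j|/n)$. Indeed, exposing the permutation values one at a time gives a martingale for the number of such pairs, with $\Delta Rn$ steps bounded by 2. Azuma's inequality bounds the failure probability by $2\exp(-\eta'^2\Delta n/(8R))\le2e^{-Rn}$. There are only $\chi2^{Rn}$ choices of $\gamma$ and the sets.

Second, at most $\eta n$ triples lie on cycles of $\mathcal H$ of length at most $2L$. Indeed, there are $O(n^{2l})$ possible cycles of length $2l$, and each is present with probability at most $(n-2L)^{-2l}$. The expected number of short cycles is thus bounded.

Fix $n$ and permutations with both properties. They do not depend on the input.

*The children.* Let $V'=V_1\times[n]$, with the natural map $\pi$. A tuple $(w_1,\dots,w_R)$ over $V_1$ of colour $\gamma$ yields the children $\big((w_j,\psi_{\gamma ij}(x))\big)_{j\in[R]}$, one for each $(i,x)$. Every element occurs $\Delta d_0^R$ times, which proves (i).

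For (ii), let $f(w')$ be the density of $S$ in $\{w'\}\times[n]$. Apply the first property to sets and their complements. Given the tuple $(w_1,\dots,w_R)$, the membership indicators are then within $\eta/2$ in total variation of independent indicators with means $f(w_j)$. Averaging the latter over the choice of neighbours gives independent indicators whose means are the values of $H_wf$ at the parent's occurrences. In the second experiment, each mean is instead the average of $f$ over all occurrences of $w$. By the norm bound, the two means differ by at most $\eta/(2R)$ on average over all occurrences. Summing over the $R$ positions proves (ii).

For (iii), discard the children whose triple $(\gamma,i,x)$ lies on a cycle of $\mathcal H$ of length at most $2L$. Map each child to its triple and each element to its second coordinate. This maps the incidence multigraph into $\mathcal H$. By the colouring, distinct edges at a vertex have distinct images. A cycle of length at most $2L$ therefore maps to a closed non-backtracking walk, which contains a cycle of length at most $2L$. So one of the children on the original cycle was discarded. ■

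Finally, we cite the source of hardness.

**Lemma 4 (Chan, 2016)** Let $k\ge3$, and let $C$ be a proper subgroup of $\mathbb Z_q^k$. Suppose any two coordinates of a uniform element of $C$ are independent and uniform. A *constraint* consists of distinct variables $y_1,\dots,y_k$ and shifts $b_1,\dots,b_k\in\mathbb Z_q$. An assignment $f$ satisfies it if $(f(y_i)-b_i)_i\in C$. For every fixed $\eta>0$, it is NP-hard to distinguish the following cases for a list of constraints:

(Yes) Some assignment satisfies at least a fraction $1-\eta$ of them.

(No) Every assignment satisfies at most a fraction $|C|q^{-k}+\eta$ of them.

Chan's instances are $k$-partite, which makes the variables of a constraint distinct. Weights are removed, as usual, by repeating constraints.

### 3.2 Construction of the Network

Fix the data of Lemma 1. Let $k$ be a large power of $q$. Index the $k$ coordinates by the points of a vector space over $\mathbb Z_q$, and let $C$ be the set of affine functions on that space. Then $|C|=qk$, and Lemma 4 applies.

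Let $\ell$ be a common denominator of the $z(g)$, and set

$$n_0=kq\ell,\qquad R=n_0(1+|C|\langle z\rangle),\qquad L=\left\lceil\frac{n_0(\tau_0+M)}{\min\{1,\min_g c(g)\}}\right\rceil.$$

From now on, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in the list of constraints, when $\eta\le q^{-k}$ is chosen small enough for each $k$.

*Routes.* A *resource* is a pair $(y,s)$ of a variable and an element $s\in\mathbb Z_q$. Each constraint has the following routes, which are lists of resources.

- The *regular route* lists $(y_i,s)$ exactly $\ell$ times, for every $i$ and $s$.
- For $e\in C$, *alternative* $e$ lists $(y_i,b_i+e_i+g)$ exactly $\ell z(g)$ times, for every $i$ and $g$.

Concatenate the routes of each constraint into one $R$-tuple. Since $e_i$ is uniform over $e\in C$, each $(y_i,s)$ occurs $R/(kq)$ times in it. Apply Lemma 3 to these tuples. Each child inherits the division into routes.

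*Links.* Every $a\in V'$ becomes a *congestible link*, with its own two end nodes and travel time

$$t_a(v_a)=X_a^p/n_0,\qquad X_a=v_a|V'|/n_0.$$

We call $X_a$ the *load*. All other links will have constant times, so $\|v\|^{p+1}$ is the mean of $X_a^{p+1}$ over $V'$.

Every retained child gets its own origin, its own destination and demand $1/|E'|$. For each of its routes, add connectors that lead from the origin, through the listed links in order, to the destination. The first connector has time $\tau_0$ on the regular route and $\tau_1$ on an alternative. All other connectors have time zero. Also add a *bypass* from the origin to the destination with time $\tau_0+M$; it is needed only in Section 4. For fixed $k$ and $\eta$, the construction takes polynomial time.

**Lemma 5** A simple path of an OD pair that is neither its bypass nor one of its routes contains more than $L$ congestible links.

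**Proof:** Suppose that a path of child $j$ has congestible links $a_1,\dots,a_l$, with $1\le l\le L$. Let $j_i$ be the child that owns the connector from $a_i$ to $a_{i+1}$. Then $j,a_1,j_1,\dots,a_l,j$ is a closed walk of length at most $2L$ in the incidence multigraph. By Lemma 3(iii), its edges form a tree. The walk visits each $a_i$ once, so it enters and leaves $a_i$ by the same edge. Hence every $j_i$ equals $j$. The entries of $j$ are distinct, again by (iii), so the path follows a single route. ■

**Lemma 6** Select one route for each constraint, and let every retained child use the corresponding route. For $a\in V'$, let $Y_a$ be $R/n_0$ times the fraction of the occurrences of $\pi(a)$ that lie on selected routes. Then the mean of $|X_a-Y_a|^{p+1}$ is $o(1)$.

**Proof:** First count the loads of all children, including the discarded ones. For $S\subseteq V'$, the quantity $|V'|^{-1}\sum_{a\in S}X_a$ is $1/n_0$ times the expected number of selected entries in $S$ in the first experiment of Lemma 3(ii). By (i), $|\pi^{-1}(w)|$ is proportional to the number of occurrences of $w$. The corresponding quantity in the second experiment is therefore $|V'|^{-1}\sum_{a\in S}Y_a$. The two differ by at most $\eta R/n_0$.

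Taking $S=\{a:X_a>Y_a\}$ and its complement bounds the mean of $|X_a-Y_a|$ by $2\eta R/n_0$. Discarding children adds at most $\eta R/n_0$. Finally, $X_a$ and $Y_a$ lie in $[0,R/n_0]$, the former by (i). ■

### 3.3 Proof of Theorem 3

Write $T_0=\tau_0+1$ and $T_1=\tau_1+\langle z^{p+1}\rangle$. By (6) and Lemma 1(d), the data can be chosen so that $(T_1-T_0)/T_0>\theta_{fd}-\varepsilon/2$.

Let $x^0$ be the flow in which everyone takes the regular route. For this selection $Y_a=1$ for all $a$, so Lemma 6 gives

$$T(v^{so})\le T(x^0)=T_0+o(1). \tag{9}$$

**The Yes case.** Let $f$ satisfy at least a fraction $1-\eta$ of the constraints. A link $a$ with $\pi(a)=(y,f(y)+g)$ is given $\sigma_a=\sigma(g)$ and target load $z(g)$. Its price is then $c(g)/n_0$. Each $g$ accounts for equally many links, so $\|\bar v\|^{p+1}=\langle z^{p+1}\rangle$.

For a satisfied constraint, select the alternative $e=(f(y_i)-b_i)_i$. For any other constraint, select the regular route. Call the resulting flow $x^1$. Let $\delta_y$ be the unsatisfied fraction of the constraints containing $y$. Then $Y_a=(1-\delta_y)z(g)+\delta_y$, and the mean of $\delta_y$ over links is at most $\eta$. Lemma 6 gives $\|x^1-\bar v\|=o(1)$ and $T(x^1)=T_1+o(1)$.

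The regular route has price $\tau_0+\langle c\rangle$. Alternative $e$ has price

$$\tau_1+\frac1k\sum_i\big\langle z(g)\,c(g+b_i+e_i-f(y_i))\big\rangle.$$

By Lemma 5 and the choice of $L$, every other path has price at least $\tau_0+M$. By Lemma 1(a) and (c), the selected alternative of a satisfied constraint is thus a cheapest path. Hence $G(x^1)\le\eta(\tau_0+M)$. Lemma 2 shows that the $\sigma$-equilibrium has

$$T(v)=T_1+o(1). \tag{10}$$

With (9), this gives $\phi_{fd}\ge\theta_{fd}-\varepsilon$ for large $k$.

**The No case.** Let $\sigma$ be arbitrary. Give every congestible link target load 1, so that its price is $\sigma_a/n_0$. We show that $G(x^0)=o(1)$.

The regular route has price at most $\tau_0+M$, so by Lemma 5 only an alternative can be cheaper. Define the *saving* of a child as the price of its regular route minus the least price among its routes. For a discarded child we use the same sums. The saving lies in $[0,\tau_0+M]$, and $G(x^0)$ is at most the mean saving over $E'$. This mean is convex in $\sigma$, so it suffices to bound it for $\sigma\in\{m,M\}^{V'}$.

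Apply Lemma 3(ii) with $S=\{a:\sigma_a=M\}$. At a cost of $\eta(\tau_0+M)$, we may draw a uniform constraint and then draw its links independently. Given the constraint, each route price is a constant plus $O(n_0)$ independent terms in $[0,M/n_0]$. By Hoeffding's inequality, the expected largest deviation of the $|C|+1$ route prices from their means is $O(\sqrt{(\ln k)/k})$. It remains to bound the saving at the mean prices.

Let $\bar\sigma(y,s)$ be the mean of $\sigma$ over $\pi^{-1}(y,s)$, and let $\bar\sigma(y)$ be its average over $s$. Put

$$\xi(y,s)=\bar\sigma(y)\langle z\rangle-\langle z(g)\,\bar\sigma(y,s+g)\rangle.$$

Then $\sum_s\xi(y,s)=0$ and $|\xi|\le W$, where $W=M\langle z\rangle$.

For a given constraint let $\lambda=k^{-1}\sum_i\bar\sigma(y_i)$, which lies in $[m,M]$. The mean price of the regular route is $\tau_0+\lambda$. That of alternative $e$ is

$$\tau_1+\lambda\langle z\rangle-\frac1k\sum_i\xi(y_i,b_i+e_i).$$

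Define

$$\Xi=\max_{e\in C}\frac1k\sum_i\xi(y_i,b_i+e_i).$$

The sum averages to zero over $e\in C$, so $\Xi\ge0$. By Lemma 1(b), the saving at the mean prices is at most $\Xi$.

We now convert the toll errors into an assignment. Assume $k\ge4W^2$. Independently give each variable $y$ the value $s$ with probability $(1+\xi(y,s)/\sqrt k)/q$. In the No case, the expected fraction of satisfied constraints is at most $2|C|q^{-k}$. With $\mathbb E$ denoting the average over constraints, this says

$$\mathbb E\sum_{e\in C}\prod_i\left(1+\frac{\xi(y_i,b_i+e_i)}{\sqrt k}\right)\le2|C|.$$

Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, the left side is at least $\mathbb E\exp(\sqrt k\,\Xi-W^2)$. Jensen's inequality yields

$$\mathbb E\,\Xi\le\frac{W^2+\ln(2qk)}{\sqrt k}=o(1).$$

Thus $G(x^0)=o(1)$, uniformly in $\sigma$. By Lemmas 2 and 6,

$$T(v)=T_0+o(1)\quad\text{for every }\sigma\text{-equilibrium }v. \tag{11}$$

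This includes the SO, so $\phi_{fd}\le\varepsilon$ for large $k$. Fixing $k$ and $\eta$ completes the reduction. ■

**Remark 1** Since $\theta_{fd}>0$, it is NP-hard to approximate $\phi_{fd}$ within any constant factor, however narrow the fixed tolerance. The loss of one specified toll vector remains easy to approximate. The difficulty lies in covering every toll within the tolerance, as the bound of Yang et al. (2010) does.

## 4. LIMIT OF EFFICIENCY BOUNDING WITH ELASTIC DEMAND

### 4.1 Inexact Tolls and Inefficiency Measure

Let the demand $d_w$ of OD pair $w$ range over $[0,\bar d_w]$, with a continuous non-increasing benefit function $B_w$. Social welfare is

$$S=U-\|v\|^{p+1},\qquad U=\sum_w\int_0^{d_w}B_w(s)\,ds-t^0\cdot v.$$

We assume that its maximum $S^{so}$ is positive. Let $\phi_{ed}$ be the supremum of $(S^{so}-S)/S^{so}$ over the equilibria of admissible tolls.

A $\sigma$-equilibrium now maximizes $U-\sum_a\sigma_a\alpha_av_a^{p+1}/(p+1)$. Since $U$ is concave, every feasible $(v',d')$, with value $U'$, satisfies

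$$U'-U\le\sum_a\sigma_a\alpha_av_a^p(v_a'-v_a). \tag{12}$$

Taking $(v',d')=0$ shows that welfare is at least the toll revenue:

$$S\ge\sum_a(\sigma_a-1)\alpha_av_a^{p+1}\ge0. \tag{13}$$

The threshold uses the same profiles as before:

$$\theta_{ed}=\sup_{\text{feasible profiles}}\frac{T_1-T_0}{(M-1)Q}.$$

It is at least $(K-1)/(M-1)$ by the two-link example. It is at most 1 by Lemma 1(a) and (d), because $z^{p+1}\le zc$.

### 4.2 The Exact Threshold

**Theorem 4** Fix $p,\kappa_1,\kappa_2$ as in Section 2.1, and let $0<\varepsilon<\theta_{ed}/2$.

(i) There is an $\eta>0$ such that $\phi_{ed}\le\theta_{ed}+\varepsilon$ on every network where both uniform schemes have relative loss at most $\eta$.

(ii) It is NP-hard to distinguish $\phi_{ed}\le\varepsilon$ from $\phi_{ed}\ge\theta_{ed}-\varepsilon$, even when each $B_w$ is constant on $[0,\bar d_w]$.

**Proof:** (i) Scale so that $S^{so}=1$, and let $x=v^{so}$. By (13), $\|x\|\le1$. By (2) and (12) at the SO, every feasible point satisfies

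$$1-S'\ge\|v'-x\|^{p+1}. \tag{14}$$

In particular, every $\sigma$-equilibrium $v$ has $\|v\|\le2$. Form a profile with triples $(\alpha_a,x_a,v_a)$ and $\tau_1-\tau_0=U^{so}-U$. Then $T_1-T_0=1-S$, and $I\le0$ by (12).

By (14), the uniform equilibria satisfy $\|x^\lambda-x\|=o(1)$ and $U^\lambda=U^{so}+o(1)$ as $\eta\to0$. Applying (12) to them gives $J_\lambda\ge-o(1)$. Applying (13) to $x^M$ gives $(M-1)Q\le1+o(1)$. After adding a positive $o(1)$ multiple of a strict profile, we obtain $1-S\le\theta_{ed}+o(1)$.

(ii) Build the network of Section 3.2 from a profile that nearly attains $\theta_{ed}$. Delete the bypasses, use the former demands as the caps $\bar d_w$, and set $B_w\equiv\tau_0+M$. Not travelling is now equivalent to taking the bypass, so the equilibria of the two models correspond. The caps sum to $1-o(1)$, and hence $S=\tau_0+M-T+o(1)$, where $T$ refers to the fixed-demand network.

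In the No case, (11) gives $S=M-1+o(1)$ for every $\sigma$, including the SO. In the Yes case, (9) gives $S^{so}\ge M-1-o(1)$, while (10) gives an equilibrium with $0\le S=M-1-(T_1-T_0)+o(1)$. Its relative loss is at least $(T_1-T_0)/(M-1)-o(1)$. ■

For piecewise linear benefit functions with rational data, part (i) is again a polynomial-time test.

**Example 3** Let $p=1$ and $[\kappa_1,\kappa_2]=[1/h,h]$. Then $r=h$, $\nu=1$ and $K-1=(h-1)^2/(4h)$. Inequality (5), applied to a profile, gives $T_1-T_0\le(K-1)Q$. Therefore

$$\theta_{fd}=\frac{(h-1)^2}{4h},\qquad\theta_{ed}=\frac{(h-1)^2}{4h^2}.$$

## 5. CONCLUSIONS

We determined how far bounds on the loss from inexact marginal-cost pricing can be improved for BPR-type costs of a common degree. With fixed demand and tolls accurate within a given factor, the bound of Yang et al. (2010) can be lowered to $K-1$. Unless P = NP, no efficient method can certify a smaller constant for all nearly loss-free networks, even with complete data. For other tolerance ranges and for capped elastic demand, testing the two uniform schemes reaches the best possible threshold.

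These are worst-case statements, and particular networks may admit better bounds. The hard networks have many OD pairs, long routes, constant-time connectors and congestible links with zero free-flow time. Three cases remain open: 1) a single OD pair; 2) planar networks; and 3) convex demand functions of bounded elasticity, which the instances in Theorem 4(ii) do not have.
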